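\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{theorem*}{Theorem}

\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[1]{|#1\rangle\langle#1|}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\val}{\mathrm{val}^*}

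\begin{document}
\title{An undecidability barrier for one-shot communication over entanglement assisted compound channels with informed sender}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a single use of a compound channel with $s$ members, where the sender knows which member acts, the receiver does not, and the two share finite dimensional entanglement. Anshu, Jain and Warsi asked for near optimal bounds for this task. We determine, to leading order in $s$, how accurate computable bounds can be. The hypothesis testing converse is achievable up to $\log s+O(1)$ bits, given a fixed slack in the error. On the other hand, for every large fixed $s$, it is undecidable whether $s$ classical channels (on finite alphabets of unrestricted size) carry $\log s-O((\log\log s)^2)$ bits with no error, or cannot carry one bit with success probability $0.51$. Thus no computable quantity improves the coefficient of $\log s$. The reduction starts from the constant question version of $\mathrm{MIP}^*=\mathrm{RE}$. Its main ingredient is a procedure that repeatedly replaces the list size of a quantum list decoder by roughly its square root. As an application, we show that the largest number of bits that entanglement adds to shared randomness in this task, for classical channels and with a fixed slack in an error below $1/2$, is $(1+o(1))\log s$.
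\end{abstract}

\section{Introduction}

A one-shot coding theorem replaces an optimization over all protocols by a quantity that can be evaluated from the description of the channel. This is especially valuable in the presence of entanglement, since the protocols then involve states of unbounded dimension. For a known quantum channel the replacement is nearly lossless. The converse of Matthews and Wehner \cite{MW} is a semidefinite program, and position-based decoding \cite{AJWpos} attains it up to a constant number of bits, at a slightly larger error.

A compound channel \cite{BBT,Wolfowitz} is a collection $\{\cN^{(1)},\ldots,\cN^{(s)}\}$ of channels, for all of which a code has to work. In the case of \emph{informed sender}, Alice is told the index $i$ before she encodes and Bob is not. The entanglement assisted capacities of compound quantum channels in the asymptotic and i.i.d.\ setting were found in \cite{BGW,BJK}. With an informed sender, the capacity is that of the worst member \cite{BGW}.

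\vspace{0.1in}
\noindent{\bf One-shot bounds for compound channels:} Berta, Gharibyan and Walter \cite{BGW} gave one-shot achievability results using decoupling. Anshu, Jain and Warsi \cite{AJW} used hypothesis testing and a union of projectors. For the uninformed sender, their achievability and converse bounds differ by $O(\log s\log\log s)$ bits, and they showed by an example that their formula must lose $\Omega(\log s)$ bits. Sen \cite{Sen} later gave a sharper union of projectors. For the informed sender, \cite{AJW} proved an achievability bound with a similar loss, in terms of a smaller variant of the hypothesis testing mutual information. They left open the problem of near optimal bounds in this case.

An example on which one formula is loose leaves room for a better formula. For the uninformed sender there is in fact a semidefinite program whose loss does not depend on $s$, as we recall in Section \ref{sec:channel}. It is natural to look for the same in the informed case.

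\vspace{0.1in}
\noindent{\bf Our results:} We show that a loss of $\log s+O(1)$ bits suffices for the informed sender, and that no computable formula loses substantially less. Let $\rC^\eps(\fN)$ be the largest number of bits that can be sent with error at most $\eps$ through one use of $\fN=\{\cN^{(i)}\}_{i=1}^s$, with an informed sender and finite dimensional entanglement. Define
\begin{equation}\label{eq:formula}
\rI^\eps(\fN):=\min_{i}\max_{\ketbra{\psi}_{AA'}}\rI^\eps_{\mathrm H}(B:A')_{\cN^{(i)}_{A\to B}(\ketbra{\psi}_{AA'})},
\end{equation}
where $\rI^\eps_{\mathrm H}$ is the hypothesis testing mutual information. A small change to the protocol of \cite{AJW} gives (Theorem \ref{thm:ach})
$$\rC^\eps(\fN)\le \rI^\eps(\fN)\le \rC^{\eps+\eta}(\fN)+\log s+2\log\frac1\eta+5 .$$
Our main result is the matching limitation (Theorem \ref{thm:main}).

\begin{theorem*}[Informal]
Fix $\delta>0$. Given $s$ and a Turing machine, one can construct $s$ classical channels with the following property. If the machine halts, an informed sender can use entanglement to send $\log s-O((\log\log s)^2)$ bits with no error. Otherwise, every entanglement assisted code with $M$ messages has average success probability at most $\frac1M+\delta$.
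\end{theorem*}

The alphabets of these channels grow with the machine, while $s$ may be held fixed. It follows that any computable converse bound and any achievability bound differ by at least $\log s-O((\log\log s)^2)$ bits on some compound channel with $s$ members (Corollary \ref{cor:formula}). This holds even if the converse is only required to hold for zero error and the achievability bound is allowed error $0.99$. Hence, to leading order in $s$, the quantity \eqref{eq:formula} has the best worst case accuracy among all computable quantities.

\vspace{0.1in}
\noindent\emph{Keys attached to random sets:} We start from a nonlocal game with a constant number of questions whose entangled value is undecidable \cite{JNVWY,NZ}. A first attempt is to let $i$ be Alice's question in a repeated game. The channel gives Bob his question, along with the message masked by a hash of the answer that he ought to give. This does not reach the coefficient $1$. Bob's question discloses a constant fraction of the $\log s$ bits of $i$, and parallel repetition only provides soundness $s^{-\alpha}$ for a small constant $\alpha$.

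We instead use one copy of the game for \emph{every} map $\phi$ from indices to questions, and Alice answers the question $\phi(i)$ in the copy $\phi$. The channel gives Bob a random set $S$ that contains $i$. The \emph{key} of $S$ lists the required answers to all the questions of Bob that are compatible with every index in $S$. With a perfect strategy, Bob can recover the entire key. The set has density $1/\mathrm{poly}(\log s)$, so it discloses only $O(\log\log s)$ bits of $i$. We prove that if the game has small value, then the key still yields a number of hidden bits that is linear in Bob's uncertainty about $i$. As a result, $O(\log\log s)$ independent sets convert almost all of this uncertainty into a one-time pad.

\vspace{0.1in}
\noindent\emph{Shrinking a quantum list:} The main technical step is to show that Bob cannot place the key in a short list (Lemma \ref{lem:list}). It rests on the fact that the key of $S\cup S'$ is a function of the key of $S$, and also of the key of $S'$. Suppose Bob has a list of size $N$ for the key of $S'$. Then either he has a list of size $\sqrt N$ for the key of $S\cup S'$, or the key of $S$ lets him cut his list down to size $\sqrt N$. We prove a version of this dichotomy for quantum side information. It loses a constant factor in the success probability, which we restore using a union of tests. After about $\log\log N$ rounds the list has constant size, and it gives a good strategy for the game. All the rounds together cost $O(\log N)$ bits of Bob's uncertainty about $i$, up to lower order terms.

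\vspace{0.1in}
\noindent\emph{The advantage due to entanglement:} For classical channels, the protocol of Theorem \ref{thm:ach} needs only shared randomness. So entanglement adds at most $\log s+O(1)$ bits, given a fixed slack in the error. Corollary \ref{cor:adv} shows that it can raise the number of bits from zero to $\log s-O((\log\log s)^2)$, and that the dimension required for this has no computable bound.

\vspace{0.1in}
\noindent{\bf Related work:} Entanglement is known to help zero-error communication over a classical channel \cite{CLMW}. Nonlocal games have been built into interference channels \cite{QS} and multiple access channels \cite{LALS}, and the latter work derives undecidability results from them. Yao and Jafar \cite{YJ} showed that entanglement can increase the capacity, and activate the zero-error capacity, of a classical channel whose state is known causally to the sender. The closest undecidability results to ours concern the one-shot entanglement assisted zero-error capacity. A restricted version was treated by Bhattacharyya, Mehta and Zhao \cite{BMZ}, and the general version by Douglas and Mghirbi \cite{DM}, using a reduction of Man\v{c}inska \cite{Man}. These results are for a single channel and exactly zero error. Once a slack in the error is allowed, the case of a single channel is computable up to a constant number of bits.

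Our construction is similar in spirit to Feige's multi-prover system \cite{Feige} and to the 2-CSPs of Dinur and Manurangsi \cite{DMa}, which also obtain strong soundness from few provers or variables with long answers. The repeated extraction from the entropy that remains in $i$ follows Nisan and Zuckerman \cite{NiZ}.

\section{Preliminaries}

We write $[s]=\{1,\ldots,s\}$ and take logarithms to base $2$. All Hilbert spaces are finite dimensional. We write $P\preceq Q$ if $Q-P$ is positive semi-definite. A \emph{test} is an operator $L$ with $0\preceq L\preceq\id$. The trace, Hilbert-Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and the trace distance is $\frac12\|\rho-\sigma\|_1$. For Hermitian $G$, the projector onto the eigenvalues larger than $\theta$ is $\{G>\theta\}$. A channel is \emph{classical} if it measures its input in a fixed basis and applies a stochastic matrix. As in \cite{MW,AJW}, let
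$$\rI^\eps_{\mathrm H}(B:A')_\rho:=\min_{\sigma_B}\ \max_{\substack{0\preceq\Lambda\preceq\id\\ \Tr[\Lambda\rho_{BA'}]\ge1-\eps}}-\log\Tr[\Lambda(\sigma_B\otimes\rho_{A'})].$$

\begin{definition}
An entanglement assisted code with informed sender and $M$ messages for $\fN=\{\cN^{(i)}_{A\to B}\}_{i=1}^s$ consists of a shared state $\theta_{E_AE_B}$, an encoding channel $E_A\to A$ for each $(i,m)\in[s]\times[M]$, and one measurement on $BE_B$ with outcomes in $[M]$. Its \emph{error} is the largest probability of a wrong outcome, over all $(i,m)$. Its \emph{average success probability} refers to uniform $(i,m)$. For $\eps\in[0,1)$, $\rC^\eps(\fN)$ is the largest $\log M$ among codes with error at most $\eps$.
\end{definition}

\begin{fact}[{\cite[Theorem 18 and Section V.A]{MW}}]\label{fact:mw}
An entanglement assisted code with $M$ messages and error at most $\eps$ for a single channel $\cN$ satisfies $\log M\le\max_\psi \rI^\eps_{\mathrm H}(B:A')_{\cN(\psi)}$. The right hand side is given by a semidefinite program.
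\end{fact}

\begin{fact}[Hayashi-Nagaoka inequality, \cite{HN}]\label{fact:hn}
For a test $S$, an operator $T\succeq0$ and $c>0$,
$$\id-(S+T)^{-1/2}S(S+T)^{-1/2}\preceq(1+c)(\id-S)+(2+c+1/c)T.$$
\end{fact}

\begin{fact}[Steering, \cite{HJW}]\label{fact:steer}
Let $\tau$ be a quantum state and let $\tau_\alpha\succeq0$ satisfy $\sum_\alpha\tau_\alpha\preceq\tau$. There is a measurement on the purifying register of $\tau$, with one extra outcome, whose outcome $\alpha$ leaves the other register in the unnormalized state $\tau_\alpha$.
\end{fact}

The next two facts are forms of the Cauchy-Schwarz and Bessel inequalities.

\begin{fact}\label{fact:cs}
If $\rho_j\succeq0$, $\sum_j\Tr\rho_j\le1$ and the $H_j$ are Hermitian, then $\big(\sum_j\Tr[\rho_jH_j]\big)^2\le\sum_j\Tr[\rho_jH_j^2]$.
\end{fact}

\begin{fact}\label{fact:bessel}
Let $V>0$ and let $\xi_j$ be real random variables with $\E\xi_j^2\le V$ and $\E\xi_j\xi_{j'}=0$ for $j\ne j'$. Let $H$ be a random Hermitian operator and $\Delta_j:=\E[\xi_jH]$. Then $\sum_j\Delta_j^2\preceq V\,\E H^2$.
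\end{fact}
\begin{proof}
We have $0\preceq\E\big(VH-\sum_j\xi_j\Delta_j\big)^2\preceq V^2\,\E H^2-V\sum_j\Delta_j^2$.
\end{proof}

In place of the union of projectors of \cite{AJW}, we threshold a sum of tests. This is a familiar device; see for example \cite{HLM}.

\begin{fact}\label{fact:thr}
Let $G\succeq0$, $\theta>0$, $P=\{G>\theta\}$ and $Q=\id-P$. Then $P\preceq G/\theta$ and $QGQ\preceq\theta\id$. Every test $L$ satisfies $L\preceq2P+2QLQ$. If in addition $L\preceq G$, then $\|QL\|_\infty^2\le\theta$.
\end{fact}
\begin{proof}
The first two inequalities hold eigenvalue by eigenvalue. The third follows from $2PLP+2QLQ-L=(P-Q)L(P-Q)\succeq0$. The last follows from $QL^2Q\preceq QLQ\preceq QGQ$.
\end{proof}

The \emph{entangled value} $\val$ of a two-player game is the supremum of the winning probability over finite dimensional strategies. These may be taken to consist of a pure state and projective measurements. A strategy is \emph{perfect} if it wins with probability $1$. A pair of questions is \emph{tested} if it is asked with positive probability and some pair of answers to it is rejected. We use the following form of $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}, due to Natarajan and Zhang.

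\begin{fact}[{\cite{NZ}; see also \cite[Theorem 3.2]{MS}}]\label{fact:nz}
There is a constant $q_0$ and an algorithm that maps a Turing machine $\sT$ to a game in which both players have a question set $\cQ$, with $|\cQ|\le q_0$, and a finite answer set $\cO$, such that the following holds. If $\sT$ does not halt, the entangled value is at most $1/2$. If $\sT$ halts, there is a perfect oracularizable synchronous strategy. That is, there are projective measurements $\{P^u_a\}_{a\in\cO}$, $u\in\cQ$, on a finite dimensional space such that for every tested pair $(u,v)$, the projectors $P^u_a$ and $P^v_b$ commute, and $P^u_aP^v_b=0$ whenever $(a,b)$ is rejected.
\end{fact}

\begin{definition}
A \emph{regular game} $\cG$ consists of finite sets $X,Y,\cA,\cB$, nonempty sets $\Gamma(y)\subseteq X$ for $y\in Y$, and maps $\pi_{xy}:\cA\to\cB$ for $x\in\Gamma(y)$. All the sets $\Gamma(y)$ have the same size, and every $x$ lies in the same number of them. The questions $(x,y)$ are uniform subject to $x\in\Gamma(y)$. Alice answers $\alpha\in\cA$ to $x$, Bob answers $b\in\cB$ to $y$, and they win if $b=\pi_{xy}(\alpha)$.
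\end{definition}

A regular game is a projection game, and its $r$-fold parallel repetition $\cG^{\otimes r}$ is again regular.

\begin{fact}[{\cite[Theorem 1]{DSV}}]\label{fact:dsv}
There are constants $c_1,c_2>0$ such that every projection game satisfies $\val(\cG^{\otimes r})\le\big(1-c_1(1-\val(\cG))^{c_2}\big)^{r/2}$.
\end{fact}

The following lemma is a routine oracularization of Fact \ref{fact:nz}, along the lines of \cite[Section 4]{MS}.

\begin{lemma}\label{lem:game}
There is a constant $q$ and an algorithm that maps a Turing machine $\sT$ to a regular game $\cG$ with $|X|\le q$, such that $\cG$ has a perfect strategy if $\sT$ halts and $\val(\cG)\le2^{-40}$ otherwise.
\end{lemma}
\begin{proof}
Take the game of Fact \ref{fact:nz}. A \emph{context} $e$ is either a question $u$, with $V_e=\{u\}$, or a tested pair $(u,v)$, with $V_e=\{u,v\}$. Let $\cE$ be the set of contexts, so that $|\cE|\le q_0+q_0^2$. An assignment $V_e\to\cO$ is \emph{valid} if $e$ is a single question, or if $e$ is a pair and the assigned answers are accepted. If some context has no valid assignment, then $\sT$ does not halt. In that case we output the game with $|X|=2^{40}$, $|Y|=1$ and $\pi_{xy}(\alpha)=x$, whose value is $2^{-40}$.

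Otherwise, define $\cG_0$ by $X=\cE\times\{1,2\}$, $Y=\cE\times\cE$ and $\Gamma(e,e')=\{(e,1),(e',2)\}$. Alice gives a valid assignment for her context, and Bob has to give its restriction to $V_e\cap V_{e'}$. (To have a common answer set $\cA$, fix a surjection from $\cA$ onto the valid assignments of each context.) If $\sT$ halts, the players win with certainty by measuring the $P^u_a$ and their transposes on a maximally entangled state.

Suppose that $\sT$ does not halt, and that a projective strategy with state $\ket\theta$ loses $\cG_0$ with probability $\zeta$. On each pair of questions it loses with probability at most $2|\cE|^2\zeta$. Define the distance between two measurements $\{A_b\},\{B_b\}$ as $(\sum_b\|(A_b-B_b)\ket\theta\|^2)^{1/2}$. For $x\in\Gamma(e,e')$ and $v\in V_e\cap V_{e'}$, consider the value that Alice assigns to $v$ on question $x$ and the value that Bob assigns to $v$ on question $(e,e')$. The squared distance between these two measurements is twice the probability that they disagree. So the distance is at most $\kappa:=2|\cE|\sqrt\zeta$.

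Now play the original game as follows. On $u$, the first player uses Alice's measurement $\{A^u_a\}$ for $(u,1)$. On $v$, the second player uses Bob's measurement $\{B^v_b\}$ for $(v,v)$. Let $e=(u,v)$ be tested, and let $\{F_a\},\{F'_b\}$ give the values of $u$ and $v$ in Alice's measurement for $(e,2)$. The chain of questions $(u,1),(u,e),(e,2)$ shows that $A^u$ and $F$ are within distance $2\kappa$. The chain $(v,v),(v,1),(v,e),(e,2)$ shows that $B^v$ and $F'$ are within distance $3\kappa$. Since
$$A^u_aB^v_b-F_aF'_b=B^v_b(A^u_a-F_a)+F_a(B^v_b-F'_b),$$
and $F_aF'_b=0$ for rejected $(a,b)$, the players are rejected with probability at most $25\kappa^2$. Hence $25\kappa^2\ge1/2$, that is, $\zeta\ge1/(200|\cE|^2)$. By Fact \ref{fact:dsv}, we can take $\cG=\cG_0^{\otimes r}$ for a constant $r$.
\end{proof}

\section{Shrinking a quantum list}
\label{sec:list}

Fix a regular game $\cG$ and an integer $s$. Let $\Phi$ be the set of all maps $\phi:[s]\to X$. A \emph{record} is a pair $w=(i,a)$ with $i\in[s]$ and $a=(a_\phi)_{\phi\in\Phi}\in\cA^\Phi$. In sums over $w$, the letters $i$ and $a$ always denote its two components.

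\begin{definition}
For $S\subseteq[s]$, let $\Omega(S):=\{(\phi,y)\in\Phi\times Y:\phi(S)\subseteq\Gamma(y)\}$ and $\cK_S:=\cB^{\Omega(S)}$. If $i\in S$, the \emph{key} of the record $w=(i,a)$ at $S$ is the element $w_S\in\cK_S$ given by
$$w_S(\phi,y):=\pi_{\phi(i),y}(a_\phi).$$
\end{definition}

If $S\subseteq U$, then $\Omega(U)\subseteq\Omega(S)$, and we write $k_U$ for the restriction of $k\in\cK_S$ to $\Omega(U)$. Note that $(w_S)_U=w_U$.

For $p\in(0,1]$, let $\mu_p$ be the distribution of a subset of $[s]$ that contains each element independently with probability $p$. Let $\mu_p^i$ be $\mu_p$ conditioned on containing $i$. We shall often use the identity
\begin{equation}\label{eq:density}
\mu_p^i(S)=\frac{\one[i\in S]}{p}\,\mu_p(S).
\end{equation}

\begin{definition}
A \emph{source} is a family of operators $\rho_w\succeq0$ on some register, indexed by records, with $\sum_w\Tr\rho_w\le1$. Write $\rho_i:=\sum_a\rho_{(i,a)}$. The source is \emph{$D$-spread} if there is an operator $\sigma$ with $\Tr\sigma\le1/D$ and $\rho_i\preceq\sigma$ for all $i$.

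A \emph{list decoder of size $N$} is a family of tests $L_{S,k}$, for $S\subseteq[s]$ and $k\in\cK_S$, such that $\sum_kL_{S,k}\preceq N\id$ for every $S$. Its \emph{success at density $p$} is
$$\sum_w\E_{S\sim\mu_p^i}\Tr[\rho_wL_{S,w_S}].$$
For reals $D>0$ and $N\ge1$, let $v(p,D,N)$ be the supremum of the success over all $D$-spread sources, of any finite dimension, and all list decoders of size $N$.
\end{definition}

A source is $D$-spread when the min-entropy of $i$ given the register is at least $\log D$. Below, $\sigma$ always denotes the operator in this definition. Clearly $v$ is non-increasing in $D$. The aim of this section is the following lemma, which is proved at the end.

\begin{lemma}\label{lem:list}
Suppose that $|X|\le q$ and $\val(\cG)\le2^{-40}$, and let $c:=100+\lceil3\log q\rceil$. For all integers $J,g,n$ with $1\le J\le g\le2^J$ and $0\le n\le2^J$,
$$v\big(2^{-cg},\,2^{5n+c^2gJ},\,2^n\big)\le2^{-g}.$$
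\end{lemma}

We first show that a random hint about $i$ is of little use to a decoder.

\begin{lemma}[Removing a hint]\label{lem:hint}
Let $\omega=(\omega_1,\ldots,\omega_s)$ be i.i.d.\ on a finite set, and let $C_1\subseteq C_2$ be subsets of probability $r>0$ and $p$ respectively. Put $U:=\{j:\omega_j\in C_2\}$. Let $P_{\omega,u}$, $u\in\cK_U$, be tests with $\sum_uP_{\omega,u}\preceq N\id$. Then every $D$-spread source satisfies
$$\sum_w\E\big[\Tr[\rho_wP_{\omega,w_U}]\ \big|\ \omega_i\in C_1\big]\le v(p,D,N)+\sqrt{\frac N{rD}}.$$
\end{lemma}
\begin{proof}
The tests $L_{U,u}:=\E[P_{\omega,u}\mid U]$ form a list decoder of size $N$. Given $U$, the variables $\xi_i:=\frac pr\one[\omega_i\in C_1]-1$, for $i\in U$, are independent with mean $0$ and second moment at most $p/r$. Let
$$\Delta_{U,i,u}:=\E[\xi_iP_{\omega,u}\mid U]=\E[P_{\omega,u}\mid U,\omega_i\in C_1]-L_{U,u}.$$
Given $\omega_i\in C_1$, the set $U$ has distribution $\mu_p^i$. So the left hand side in the lemma is the success of $L$ plus $\sum_w\E_{U\sim\mu_p^i}\Tr[\rho_w\Delta_{U,i,w_U}]$. For the latter term,
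\begin{align*}
\Big(\sum_w\E_{U\sim\mu_p^i}\Tr[\rho_w\Delta_{U,i,w_U}]\Big)^2
&\overset{a}\le\sum_w\E_{U\sim\mu_p^i}\Tr[\rho_w\Delta^2_{U,i,w_U}]\\
&\overset{b}\le\frac1p\,\E_{U\sim\mu_p}\sum_{u}\sum_{i\in U}\Tr[\sigma\Delta^2_{U,i,u}]\\
&\overset{c}\le\frac1r\,\E\sum_u\Tr[\sigma P^2_{\omega,u}]\ \le\ \frac N{rD},
\end{align*}
where $a$ is Fact \ref{fact:cs}; $b$ uses Equation \eqref{eq:density} and $\sum_{a:w_U=u}\rho_{(i,a)}\preceq\sigma$; and $c$ is Fact \ref{fact:bessel}.
\end{proof}

The next lemma raises the success close to $1$. It changes the source as well as the decoder.

\begin{lemma}[Amplification]\label{lem:amp}
Suppose that $v(p,D,N)>\eta>0$. Let $t\ge1$ be an integer and $p':=1-(1-p)^t$, so that $p\le p'\le tp$. Then
$$v\Big(p',\ \frac{Dp\eta^2}N,\ t^2N\Big)\ge1-\frac4{t\eta^2}.$$
\end{lemma}
\begin{proof}
Fix a source and a decoder with success larger than $\eta$. Let $\bar L_w:=\E_{S\sim\mu_p^i}L_{S,w_S}$ and $Z:=\sum_w\Tr[\rho_w\bar L_w^2]$. By Fact \ref{fact:cs}, $Z\ge\eta^2$.

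\vspace{0.1in}
\noindent{\bf The new source:} Let $\rho'_w:=\bar L_w\rho_w\bar L_w/Z$. Its total trace is $1$. For a random Hermitian $L$ and $\rho\succeq0$ we have $\E[L\rho L]-(\E L)\rho(\E L)=\E[(L-\E L)\rho(L-\E L)]\succeq0$. Together with Equation \eqref{eq:density}, this gives
$$\rho'_i\preceq\frac1Z\,\E_{S\sim\mu_p^i}\sum_aL_{S,w_S}\rho_wL_{S,w_S}\preceq\frac1{Zp}\,\E_{S\sim\mu_p}\sum_kL_{S,k}\sigma L_{S,k}.$$
The last operator does not depend on $i$, and its trace is at most $N/(\eta^2pD)$.

\vspace{0.1in}
\noindent{\bf The new decoder:} Let $\nu_U$ be the distribution of a subset of $U$ that keeps each element independently with probability $p/p'$. For $u\in\cK_U$, define
$$G_{U,u}:=\frac{p'}p\,\E_{S\sim\nu_U}\sum_{k\in\cK_S:\,k_U=u}L_{S,k},\qquad L'_{U,u}:=\{G_{U,u}>1/t\}.$$
Then $\sum_uL'_{U,u}\preceq t\sum_uG_{U,u}\preceq t^2N\id$.

\vspace{0.1in}
\noindent{\bf Probability of failure:} Fix $w$. Let $S_1,\ldots,S_t\sim\mu_p^i$ be independent, so that their union $U$ has distribution $\mu^i_{p'}$. Consider the test
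$$H_U:=\E\Big[\frac1t\sum_{j=1}^tL_{S_j,w_{S_j}}\ \Big|\ U\Big].$$
Given $U$, each $S_j$ is distributed as $\nu_U$ conditioned on containing $i$, an event of probability $p/p'$. Hence $H_U\preceq G_{U,w_U}$. With $Q_U:=\id-L'_{U,w_U}$, Fact \ref{fact:thr} gives $\|Q_UH_U\|_\infty^2\le1/t$. The $t$ tests in the definition of $H_U$ are independent with mean $\bar L_w$. So Jensen's inequality gives $\E\|(H_U-\bar L_w)\rho_w^{1/2}\|_2^2\le\Tr\rho_w/t$. Therefore
$$Z\,\E\,\Tr[Q_U\rho'_w]=\E\|Q_U\bar L_w\rho_w^{1/2}\|_2^2\le2\,\E\|Q_UH_U\rho_w^{1/2}\|_2^2+2\,\E\|(H_U-\bar L_w)\rho_w^{1/2}\|_2^2\le\frac4t\Tr\rho_w.$$
Summing over $w$ proves the lemma.
\end{proof}

We now prove the dichotomy described in the introduction.

\begin{lemma}[Taking the square root]\label{lem:root}
Suppose that $v(p,D,N)>0.99$ and $D\ge400N/p^2$. Then for some $p'\in\{p,\,2p-p^2\}$,
$$v\Big(p',\ \frac{Dp}N,\ \sqrt N\Big)>\frac1{10}.$$
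\end{lemma}
\begin{proof}
Fix a source and a decoder with success larger than $0.99$. For sets $S,S'$, write $U:=S\cup S'$. For $u\in\cK_U$, define
$$G_{S,S',u}:=\sum_{k'\in\cK_{S'}:\,k'_U=u}L_{S',k'},\qquad P_{S,S',u}:=\{G_{S,S',u}>\sqrt N\},\qquad Q_{S,S',u}:=\id-P_{S,S',u}.$$
Since $\sum_uG_{S,S',u}\preceq N\id$, we have $\sum_uP_{S,S',u}\preceq\sqrt N\id$. With independent $S,S'\sim\mu_p^i$, let
$$\alpha:=\sum_w\E\,\Tr[\rho_wP_{S,S',w_U}],\qquad\beta:=\sum_w\E\big\|L_{S',w_{S'}}^{1/2}Q_{S,S',w_U}\rho_w^{1/2}\big\|_2^2.$$
Fact \ref{fact:thr}, applied to the test $L_{S',w_{S'}}$, gives $0.99<2\alpha+2\beta$. So one of the following cases occurs.

\vspace{0.1in}
\noindent{\bf Case $\alpha\ge1/5$:} Apply Lemma \ref{lem:hint} with $\omega_j=(\one[j\in S],\one[j\in S'])$ for independent $S,S'\sim\mu_p$, with $C_1=\{(1,1)\}$, and with $C_2$ the set of nonzero pairs. Here $r=p^2$, so the error term is at most $1/20$. Thus $v(2p-p^2,D,\sqrt N)\ge3/20$. This suffices because $Dp/N\le D$.

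\vspace{0.1in}
\noindent{\bf Case $\beta\ge1/4$:} We give the decoder the set $S$ and its key, and keep only the part of the source that the old decoder accepts. Introduce a register with orthonormal basis $\{\ket{S,k}:S\subseteq[s],k\in\cK_S\}$, and let
$$\rho'_w:=\E_{S\sim\mu_p^i}\ \ketbra{S,w_S}\otimes L_{S,w_S}^{1/2}\rho_wL_{S,w_S}^{1/2}.$$
This is a source, and
$$\rho'_i\preceq\frac1p\,\E_{S\sim\mu_p}\sum_k\ketbra{S,k}\otimes L_{S,k}^{1/2}\sigma L_{S,k}^{1/2}.$$
The right hand side has trace at most $N/(pD)$, however long the keys are. So $\rho'$ is $(Dp/N)$-spread. Define the tests
$$L'_{S',k'}:=\sum_S\ \sum_{k\in\cK_S:\,k_U=k'_U}\ketbra{S,k}\otimes Q_{S,S',k_U}L_{S',k'}Q_{S,S',k_U}.$$
The block $(S,k)$ of $\sum_{k'}L'_{S',k'}$ is $Q_{S,S',k_U}G_{S,S',k_U}Q_{S,S',k_U}\preceq\sqrt N\id$. So $L'$ is a list decoder of size $\sqrt N$. Since $(w_S)_U=(w_{S'})_U=w_U$, its success on $\rho'$ at density $p$ is
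$$\beta':=\sum_w\E\big\|L_{S',w_{S'}}^{1/2}Q_{S,S',w_U}L_{S,w_S}^{1/2}\rho_w^{1/2}\big\|_2^2.$$
From $(1-\sqrt x)^2\le1-x$ on $[0,1]$, we obtain
$$\sum_w\E\big\|(\id-L_{S,w_S}^{1/2})\rho_w^{1/2}\big\|_2^2\le\sum_w\E\,\Tr[\rho_w(\id-L_{S,w_S})]\le0.01.$$
The triangle inequality now gives $\sqrt{\beta'}\ge\sqrt\beta-0.1\ge0.4$, and hence $\beta'>1/10$.
\end{proof}

So far we have only used the way in which keys restrict. The value of the game enters in the next lemma.

\begin{lemma}[From a short list to a strategy]\label{lem:base}
Suppose that $|X|\le q$, $p\le1/q$ and $D\ge q^3$. Then
$$v(p,D,N)\le N\Big(2\,\val(\cG)+\frac1{\sqrt{pD}}\Big).$$
\end{lemma}
\begin{proof}
Dividing a decoder by $N$ shows that $v(p,D,N)\le Nv(p,D,1)$. Let $p_*:=|\Gamma(y)|/|X|\ge p$. Couple $S\sim\mu_p$ and $U\sim\mu_{p_*}$, independently for each element, so that $S\subseteq U$. Given a decoder $L$ of size $1$, the operators $P_{\omega,u}:=\sum_{k\in\cK_S:k_U=u}L_{S,k}$, with $\omega$ describing $(S,U)$, are tests whose sum is at most $\id$. They satisfy $P_{\omega,w_U}\succeq L_{S,w_S}$ when $i\in S$. Lemma \ref{lem:hint} gives $v(p,D,1)\le v(p_*,D,1)+1/\sqrt{pD}$. It remains to show that $v(p_*,D,1)\le2\,\val(\cG)$.

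Fix a nonzero $D$-spread source and a decoder $L$ of size $1$. Let $\bar\rho:=\sum_i\rho_i$. For $\phi\in\Phi$, define
$$\tau^\phi_{x,\alpha}:=|X|\sum_{w:\ \phi(i)=x,\ a_\phi=\alpha}\rho_w,\qquad\tau^\phi_x:=\sum_\alpha\tau^\phi_{x,\alpha},\qquad\tau^\phi:=\bar\rho+\sum_x|\tau_x^\phi-\bar\rho|.$$
Then $\tau_x^\phi\preceq\tau^\phi$ for every $x$. Consider the following strategy for $\cG$. The players share a purification of $\tau^\phi/\Tr\tau^\phi$. On question $x$, Alice uses Fact \ref{fact:steer} to obtain an answer $\alpha$ while leaving Bob with $\tau^\phi_{x,\alpha}/\Tr\tau^\phi$. On question $y$, Bob sets $U:=\phi^{-1}(\Gamma(y))$, so that $(\phi,y)\in\Omega(U)$. He completes $\{L_{U,k}\}_k$ to a measurement and answers $k(\phi,y)$ on outcome $k$. On the extra outcomes, both players answer arbitrarily.

If $\phi(i)=x\in\Gamma(y)$, then $i\in U$ and $w_U(\phi,y)=\pi_{xy}(a_\phi)$. Hence
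$$\val(\cG)\cdot\Tr\tau^\phi\ge\E_{(x,y)}\sum_w|X|\,\one[\phi(i)=x]\,\Tr[\rho_wL_{U,w_U}].$$
Average this over uniform $\phi$. The factor $|X|\one[\phi(i)=x]$ conditions on $\phi(i)=x$, and then $U$ has distribution $\mu^i_{p_*}$. So the success of $L$ at density $p_*$ is at most $\val(\cG)\cdot\E_\phi\Tr\tau^\phi$.

To bound this trace, fix $x$ and write $\tau_x^\phi-\bar\rho=\sum_i\xi_i\rho_i$ with $\xi_i:=|X|\one[\phi(i)=x]-1$. The $\xi_i$ are independent, with mean $0$ and second moment at most $q$. Let $W_\phi$ be the sign of $\tau_x^\phi-\bar\rho$ and $\Delta_i:=\E_\phi[\xi_iW_\phi]$. By Facts \ref{fact:cs} and \ref{fact:bessel},
$$\E_\phi\|\tau_x^\phi-\bar\rho\|_1=\sum_i\Tr[\rho_i\Delta_i]\le\Big(\sum_i\Tr[\sigma\Delta_i^2]\Big)^{1/2}\le\sqrt{q/D}.$$
Thus $\E_\phi\Tr\tau^\phi\le1+\sqrt{q^3/D}\le2$, as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:list}]
Let $p:=2^{-cg}$ and $D:=2^{5n+c^2gJ}$, and suppose that $v(p,D,2^n)>2^{-g}$. We construct triples $(p_j,D_j,N_j)$, for $0\le j\le\ell:=J+4$, such that
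\begin{equation}\label{eq:inv}
v(p_j,D_j,N_j)>1/10 .
\end{equation}
Lemma \ref{lem:amp} with $\eta=2^{-g}$ and $t=2^{2g+3}$ gives Equation \eqref{eq:inv} for $j=0$, with
$$p\le p_0\le2^{2g+3}p,\qquad\log D_0=\log D-(c+2)g-n,\qquad\log N_0=n+4g+6\le n+10g.$$
Define
$$N_{j+1}:=2^{16}\sqrt{N_j},\qquad D_{j+1}:=\frac{D_jp^2}{2^{39}N_j^2}.$$
Then $0\le\log N_j\le32+2^{-j}\log N_0$. Since $\log N_0\le11\cdot2^J$, we have $N_\ell\le2^{33}$. Using $\ell\le5J$,
$$\log D_\ell\ge\log D_0-\ell(2cg+103)-4\log N_0\ge(c^2-11c-557)gJ.$$
As $c\ge100$ and the $D_j$ decrease, it follows that
\begin{equation}\label{eq:room}
pD_j\ge2^c\ge2^{100}q^3\qquad\text{for all }j\le\ell.
\end{equation}

Suppose that Equation \eqref{eq:inv} holds for some $j<\ell$, with $p_j\ge p$. Lemma \ref{lem:amp} with $\eta=1/10$ and $t=2^{16}$ gives $v(p',D',N')>0.99$, where
$$p_j\le p'\le2^{16}p_j,\qquad D'=\frac{D_jp_j}{100N_j},\qquad N'=2^{32}N_j.$$
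We have $D'p'/N'\ge D_{j+1}$. So $D'p'^2/N'\ge400$ by Equation \eqref{eq:room}, and Lemma \ref{lem:root} applies. It gives Equation \eqref{eq:inv} for $j+1$, with $p_j\le p_{j+1}\le2^{17}p_j$.

Finally, $\log p_\ell\le-cg+2g+3+17\ell\le-(c-90)g$, so $p_\ell\le1/q$. Lemma \ref{lem:base} and Equation \eqref{eq:room} give
$$v(p_\ell,D_\ell,N_\ell)\le2^{33}\big(2^{-39}+2^{-50}\big)<1/10.$$
This contradicts Equation \eqref{eq:inv}.
\end{proof}

\section{Communication with an informed sender}
\label{sec:channel}

\subsection*{Achievability result}

\begin{theorem}\label{thm:ach}
Let $\fN$ be a compound quantum channel with $s$ members. Let $\eps\ge0$ and $\eta>0$ satisfy $\eps+\eta<1$. Then
$$\rC^\eps(\fN)\le\rI^\eps(\fN)\le\rC^{\eps+\eta}(\fN)+\log s+2\log\frac1\eta+5.$$
If the channels are classical, the second inequality holds for codes that use only shared randomness.
\end{theorem}

\noindent\emph{Outline of the protocol:} As in \cite{AJW}, the parties share one state for each pair of a message and an index. A position already determines the index for which it was prepared. Bob can therefore use a different test for each index, and no union of projectors is needed.

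\begin{proof}[Proof of Theorem \ref{thm:ach}]
A code for $\fN$ gives a code for each member, so the first inequality follows from Fact \ref{fact:mw}. For the second, write $I:=\rI^\eps(\fN)$. By the minimax theorem (see \cite[Lemma 1]{AJW}), for each $j\in[s]$ there are a pure state $\psi^{(j)}_{AA'}$ and a test $\Lambda^{(j)}_{BA'}$ such that
$$\Tr[\Lambda^{(j)}\cN^{(j)}(\psi^{(j)})]\ge1-\eps,\qquad\Tr[\Lambda^{(j)}(\sigma_B\otimes\psi^{(j)}_{A'})]\le2^{-I}\quad\text{for all states }\sigma_B.$$
Let $M:=\lfloor\eta^22^I/(9s)\rfloor$. If $M=0$, the claim follows from $\rC^{\eps+\eta}\ge0$. Otherwise $M\ge\eta^22^I/(18s)$, and it suffices to give a code with $M$ messages. The parties share a copy of $\psi^{(j)}$ on registers $A_{m,j}A'_{m,j}$ for every $(m,j)\in[M]\times[s]$.

\vspace{0.1in}
\noindent{\bf Encoding:} Given the message $m$ and the index $i$, Alice sends $A_{m,i}$.

\vspace{0.1in}
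\noindent{\bf Decoding:} Let $\Lambda_{m,j}$ be $\Lambda^{(j)}$ acting on $BA'_{m,j}$, and let $\Sigma$ be the sum of all these tests. Bob measures $\{\Sigma^{-1/2}\Lambda_{m,j}\Sigma^{-1/2}\}_{m,j}$, completed arbitrarily, and outputs $m$.

\vspace{0.1in}
\noindent{\bf Probability of error:} For $(m',j)\ne(m,i)$, the state on $BA'_{m',j}$ has the form $\sigma_B\otimes\psi^{(j)}_{A'}$. Fact \ref{fact:hn} with $c=\eta/2$ bounds the error by
$$\Big(1+\frac\eta2\Big)\eps+\frac9{2\eta}\cdot sM2^{-I}\le\eps+\eta.$$

If the channels are classical, measuring all of Alice's registers in the input basis beforehand does not change Bob's state. The outcomes can be drawn from shared randomness, and Bob can prepare the corresponding states of his registers himself.
\end{proof}

\noindent{\bf Comparison with the uninformed sender:} Suppose that Alice does not know $i$. Let $\beta$ be the minimum of $\max_{\sigma_B}\Tr[\Lambda(\sigma_B\otimes\psi_{A'})]$ over all pairs $(\psi,\Lambda)$ with $\Tr[\Lambda\cN^{(i)}(\psi)]\ge1-\eps$ for every $i$. This is the semidefinite program of \cite{MW} with $s$ error constraints in place of one. By \cite[Proposition 20]{MW}, a code gives a single pair $(\psi,\Lambda)$ such that $\Tr[\Lambda\cN(\psi)]$ is its success probability, averaged over messages, for \emph{every} channel $\cN$. Applying this to the $\cN^{(i)}$ and to the constant channels gives $M\le1/\beta$. Conversely, the above protocol with a single pair $(\psi,\Lambda)$ sends $\lfloor\eta^2/(9\beta)\rfloor$ messages with error at most $\eps+\eta$. So there is a computable quantity whose loss does not depend on $s$. A related minimax approach appears in \cite{CYB}. We now show that the informed sender admits no such quantity.

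\subsection*{Undecidability result}

\begin{theorem}\label{thm:main}
There is a constant $c_0$ and an algorithm with the following property. Its input is an integer $s\ge4$, a rational $\delta\in(0,1)$ and a Turing machine $\sT$. Its output is a compound channel $\fN_\sT$, consisting of $s$ classical channels with finite alphabets and rational transition probabilities, and an integer $R\ge0$ that depends only on $s$ and $\delta$. They satisfy
$$R\ge\log s-c_0\log\log s\cdot\log\frac{\log s}\delta,$$
and the following holds.
\begin{itemize}
\item If $\sT$ halts, then $\rC^0(\fN_\sT)\ge R$.
\item If $\sT$ does not halt, then every entanglement assisted code with informed sender and $M$ messages has average success probability at most $\frac1M+\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\cG$ and $q$ be given by Lemma \ref{lem:game}, and let $c$ be the constant of Lemma \ref{lem:list}. Set
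$$J:=\lceil\log\log s\rceil,\qquad g:=2J+2\lceil\log(1/\delta)\rceil+4,\qquad p:=2^{-cg},\qquad h:=4J,$$
$$r_0:=\lfloor\log s\rfloor-cgh-c^2gJ.$$
Note that $\log s-r_0=O(\log\log s\cdot\log\frac{\log s}\delta)$. If $r_0\le0$, we take $R=0$ and $s$ constant channels. So assume that $r_0>0$, which implies $g\le\log s\le2^J$. For $j\in[h]$, let
$$n_j:=\lfloor r_{j-1}/6\rfloor,\qquad r_j:=r_{j-1}-n_j,$$
and let $R:=n_1+\cdots+n_h=r_0-r_h$. Then $0\le n_j\le2^J$ and $r_j\ge5n_j$. Since $r_j\le\frac56r_{j-1}+1$ and $(5/6)^4<1/2$, we have $r_h\le2^{-J}r_0+6\le7$. Thus $R\ge r_0-7$, which gives the stated bound on $R$.

\vspace{0.1in}
\noindent{\bf The channels:} Let $\cK$ be the disjoint union of the sets $\cK_S$. An input consists of $a\in\cA^\Phi$ and $z=(z_1,\ldots,z_h)$, with $z_j\in\{0,1\}^{n_j}$. The channel $\cN^{(i)}$ forms the record $w=(i,a)$. Independently for each $j\in[h]$, it draws a set $S_j\sim\mu_p^i$ and a uniformly random function $f_j:\cK\to\{0,1\}^{n_j}$. Its output is
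$$(S_j,\ f_j,\ o_j)_{j\in[h]},\qquad\text{where }o_j:=z_j\oplus f_j(w_{S_j}).$$
The alphabets do not depend on $i$. The transition probabilities are rational and can be computed from $s$, $\delta$ and $\sT$.

\vspace{0.1in}
\noindent{\bf The machine halts:} The parties share one copy of the state of a perfect projective strategy for each $\phi\in\Phi$. Alice measures the copy $\phi$ with the question $\phi(i)$ and obtains $a_\phi$. She sends $(a,z)$, where $z\in\{0,1\}^R$ is her message.

For each $\phi$, Bob measures the copy $\phi$, one question after another, with all $y$ such that $(\phi,y)\in\Omega(S_j)$ for some $j$. Since $i\in S_j$, each such $y$ has $\phi(i)\in\Gamma(y)$. The strategy is perfect, so given $a_\phi$, Bob's state is supported in the range of his projector for the answer $\pi_{\phi(i),y}(a_\phi)$. Each measurement therefore returns this answer and leaves the state unchanged. Thus Bob learns all the keys $w_{S_j}$ and recovers $z$ with certainty.

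\vspace{0.1in}
\noindent{\bf The machine does not halt:} Fix a code and a message, and let $i$ be uniform in $[s]$. Since the channel is classical, Alice's encoding amounts to a measurement with outcome $(a,z)$. This leaves $E_B$ in unnormalized states $\theta^i_{a,z}$, with $\sum_{a,z}\theta^i_{a,z}=\theta_{E_B}$ for each $i$.

For $0\le j\le h$, let $\Theta_j$ be the joint state of $E_B$ and the channel output, with $o_{j+1},\ldots,o_h$ replaced by independent uniform strings. Bob holds $\Theta_h$, and $\Theta_0$ does not depend on the message. We shall show that
\begin{equation}\label{eq:hybrid}
\tfrac12\|\Theta_j-\Theta_{j-1}\|_1\le2^{-g/2}\qquad\text{for all }j\in[h].
\end{equation}
It follows that for every message, Bob's state is within trace distance $h2^{-g/2}\le\delta$ of $\Theta_0$. So the average success probability is at most $\frac1M+\delta$.

\vspace{0.1in}
\noindent{\bf Proof of Equation \eqref{eq:hybrid}:} Let the register $F$ consist of $E_B$, the pairs $(S_l,f_l)$ for $l\ne j$, the strings $o_1,\ldots,o_{j-1}$, and the string $z_j$. Let $\rho_w$ be the unnormalized state of $F$ on the event that the record is $w$. Given $w$, the pair $(S_j,f_j)$ is independent of $F$.

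Let $\chi$ be the classical state of the pairs $(S_l,f_l)_{l\ne j}$ when the sets are drawn independently from $\mu_p$ and the functions are independent and uniform. By Equation \eqref{eq:density} and $\sum_{a,z}\theta^i_{a,z}=\theta_{E_B}$,
$$\rho_i\preceq\frac1{s\,p^{h-1}}\ \theta_{E_B}\otimes\chi\otimes\id_{o_1\cdots o_{j-1}z_j}.$$
So the source $\{\rho_w\}$ is $D$-spread, with
$$\log D=\log s-cg(h-1)-(n_1+\cdots+n_j)\ge r_j+c^2gJ\ge5n_j+c^2gJ.$$

The rest of the argument is a list version of the leftover hash lemma \cite{Renner}. Write $S,f,n$ for $S_j,f_j,n_j$. Let $d$ be the trace distance between the state of $(F,S,f,f(w_S))$ and the state of $(F,S,f,e)$, where $e\in\{0,1\}^n$ is independent and uniform. Adding $z_j$ to the last string, discarding $z_j$ and appending uniform strings maps these two states to $\Theta_j$ and $\Theta_{j-1}$. So it suffices to bound $d$.

An optimal distinguisher is given by tests $\Lambda_{S,f,e}$ on $F$. For $k\in\cK_S$, put $\xi_k:=2^n\one[f(k)=e]-1$ and
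$$\Delta_{S,k}:=\E_{f,e}[\xi_k\Lambda_{S,f,e}]=\E_f\Lambda_{S,f,f(k)}-\E_{f,e}\Lambda_{S,f,e}.$$
Then $d=\sum_w\E_{S\sim\mu_p^i}\Tr[\rho_w\Delta_{S,w_S}]$. Each $\Delta_{S,k}$ is a difference of two tests, so $\Delta_{S,k}^2$ is a test. Given $e$, the $\xi_k$ are independent, with mean $0$ and second moment at most $2^n$. By Fact \ref{fact:bessel}, the tests $\Delta^2_{S,k}$ form a list decoder of size $2^n$. Hence
$$d^2\overset{a}\le\sum_w\E_{S\sim\mu_p^i}\Tr[\rho_w\Delta^2_{S,w_S}]\le v(p,D,2^n)\overset{b}\le2^{-g},$$
where $a$ is Fact \ref{fact:cs} and $b$ is Lemma \ref{lem:list}. This proves Equation \eqref{eq:hybrid} and the theorem.
\end{proof}

\begin{corollary}\label{cor:formula}
Fix $0\le\eps\le\eps'<1$. There is a constant $c'$ such that for every $s\ge4$, no algorithm can take an arbitrary compound channel $\fN$ of $s$ classical channels with rational transition probabilities and output a rational number $F(\fN)$ with
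$$\rC^\eps(\fN)\le F(\fN)\le\rC^{\eps'}(\fN)+\log s-c'(\log\log s)^2.$$
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main} with a fixed rational $\delta\le(1-\eps')/2$. If $\sT$ halts, then $F(\fN_\sT)\ge R$. Otherwise, a code with error at most $\eps'$ has $1-\eps'\le\frac1M+\delta$, and so $\rC^{\eps'}(\fN_\sT)\le\log\frac2{1-\eps'}$. For $c'$ large enough in terms of $\eps'$, this gives $F(\fN_\sT)<R$. The algorithm would therefore decide the halting problem.
\end{proof}

For rational $\eps<\eps'$, Theorem \ref{thm:ach} and Fact \ref{fact:mw} show that such an algorithm does exist if $-c'(\log\log s)^2$ is replaced by a sufficiently large positive constant.

\section{Application: the advantage due to entanglement}

By Theorem \ref{thm:ach}, an entanglement assisted code with error $\eps$ for $s$ classical channels can be replaced by a code with shared randomness and error $\eps+\eta$, at a cost of $\log s+2\log\frac1\eta+5$ bits. We show that this cost is optimal to leading order, even if the new code may keep entanglement of any computably bounded dimension.

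\begin{corollary}\label{cor:adv}
Let $s$, $\delta$ and $R$ be as in Theorem \ref{thm:main}. Let $d$ be any computable function from descriptions of compound channels to positive integers. There is a compound channel $\fN$ of $s$ classical channels with the following properties.
\begin{itemize}
\item We have $\rC^0(\fN)\ge R$.
\item Every code with informed sender and two messages that uses shared randomness and an entangled state of local dimension at most $d(\fN)$ has average success probability at most $\frac12+2\delta$.
\end{itemize}
\end{corollary}
\begin{proof}
Let $b(\sT)$ be the best average success probability of such a code for $\fN_\sT$. The shared randomness can be fixed to its best value. So $b(\sT)$ is the maximum of an explicit polynomial over the compact semialgebraic set of states and measurements in dimension $d(\fN_\sT)$. By Tarski's decision procedure for the reals, the set $\{\sT:b(\sT)>\frac12+2\delta\}$ is decidable. By Theorem \ref{thm:main}, it contains only halting machines. Hence some halting machine $\sT$ lies outside it, and we take $\fN=\fN_\sT$.
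\end{proof}

Take $d=1$ and any fixed error below $1/2$, and choose $\delta$ small. Then shared randomness does not suffice to send one bit over $\fN$, while entanglement allows $\log s-O((\log\log s)^2)$ bits to be sent with no error.

\subsection*{Conclusion}

For one use of a compound channel with an informed sender and finite dimensional entanglement, the hypothesis testing converse is accurate to $\log s+O(1)$ bits, given a fixed slack in the error. Over unrestricted finite alphabets, no computable quantity improves this by more than $O((\log\log s)^2)$ bits, even for classical channels. This answers the question of \cite{AJW} to leading order in $s$. The obstruction is absent for the uninformed sender, and it is absent in the asymptotic and i.i.d.\ setting, where the capacity has a single letter formula \cite{BGW}. We do not know whether the term $(\log\log s)^2$ can be replaced by a constant, or what the smallest $s$ is at which an undecidable gap appears.

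\end{document}
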